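# Efficient Corrections Do Not Yield Small Grammars: Lower Bounds of Exponential Type under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber studied one-shot learners that are corrected by nearest positive examples. They asked what other notions of closeness could achieve for classes such as regular expressions and finite automata. We prove a lower bound that covers every efficiently computable notion. Suppose that 3-SAT cannot be decided in time $O(2^{n^\varepsilon})$ for some $\varepsilon>0$, which follows from the Exponential Time Hypothesis (ETH). Then, for some $\delta>0$, no learner finds context-free grammars of size $O(2^{s^\delta})$ for all finite languages having regular expressions of size $s$. The teacher may give any feedback computable in polynomial time from the queries and the complete membership table of the target. The learner may also use time polynomial in that table.

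For learning from labelled samples, the same method gives the right order of the exponent. Under randomized ETH, no polynomial-time algorithm finds a grammar of size $k^{o(k)}$ for every sample consistent with a $k$-state deterministic automaton. Under the same assumption, PAC learning such automata by deterministic automata of any size takes time $k^{\Theta(k)}$, up to a polynomial in the example length.

## 1 Introduction

In Angluin's query model [Ang88], a learner questions a teacher and then commits to a single conjecture. Jain and Kinber [JK07] added corrections to this model: a negative answer comes with the positive example nearest to the offending datum. They compared many variants, with closeness always measured between numerical codes. At the end of their paper they proposed replacing it by semantic closeness, and applying the resulting models to patterns, finite automata and regular expressions.

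Particular kinds of corrections have since been used for patterns [TK07], restricted regular expressions [Kin08], balls of strings [BHJT08] and shuffle ideals [MSZ26]. Behind these results stands a general question. *Can a well-chosen notion of correction make regular expressions learnable, at least if much larger conjectures are tolerated?*

A negative answer has to cover notions that nobody has yet proposed. We therefore give the teacher the whole membership table of a target $L\subseteq\{0,1\}^m$ and allow any polynomial-time computation on it. We call such a teacher *efficient*. Conjectures may be arbitrary context-free grammars, and hence also regular expressions or finite automata. Our results are as follows.

(a) Suppose that 3-SAT is not decidable in time $O(2^{n^\varepsilon})$ for some $\varepsilon>0$. Then there is a $\delta>0$ such that no learner with an efficient teacher finds grammars for regular expressions of size $s$ in time $O(2^{s^\delta})$. Even with enough time to query every word of length $m$, it cannot guarantee a conjecture of size $O(2^{s^\delta})$ (Theorem 10). The hard expressions contain no stars. Listing their words takes time $2^{O(s)}$, so only the value of $\delta$ can be improved.

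(b) Assume randomized ETH. Given a sample of length $N$ consistent with a $k$-state deterministic finite automaton (DFA), an algorithm running in time $O(N^a)$ cannot guarantee a consistent grammar of size $O(k^{ck/a})$. Here $c>0$ is independent of $a$. Exhaustive search combined with memorization achieves $k^{O(k/a)}$ (Theorem 13).

(c) Assume randomized ETH. PAC learning $k$-state DFAs, with DFAs of any size as conjectures, takes time $k^{\Theta(k)}$ up to a polynomial in the example length (Theorem 14).

Earlier lower bounds from worst-case assumptions give much smaller gaps. Pitt and Warmuth [PW93] showed that, unless P = NP, one cannot efficiently find a consistent automaton of size polynomial in $k$. Over unbounded alphabets their bound is $k^{(1-\varepsilon)\log\log k}$. Chalermsook, Laekhanukit and Nanongkai [CLN14] proved it NP-hard to distinguish $N^\varepsilon$ from $N^{1-\varepsilon}$ DFA states, and deduced that DFAs are not properly PAC learnable in polynomial time unless NP = RP. For each fixed $\varepsilon$, that gap is polynomial in $k$. For fully specified languages, polynomial gaps for nondeterministic automata come from biclique covers [GH07, CHHK14]. Our assumptions are stronger than those just mentioned, but they are still worst-case assumptions about 3-SAT.

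Cryptographic assumptions give hardness even for unrestricted conjectures, both from samples [KV94] and with membership queries [AK95, ARSV25]. The result closest to (a) is due to Gramlich and Schnitger [GS07]. From strong pseudorandom functions, they obtain gaps of exponential type for minimizing nondeterministic automata and regular expressions when a DFA is given. Result (a) needs no cryptography. It also holds when the entire membership table is given, which is what allows an arbitrary efficient measure of closeness.

Both of our reductions use words that list Boolean functions of the variables of a formula. An algebraic identity among these functions determines the label of the word. If the formula has a satisfying assignment, an automaton can replace each function by its value there and compute the label with little memory. If it has none, we show that no comparable shortcut exists.

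Several ingredients are borrowed. Using a random product to bound the rank of Fourier characters comes from work on the quadratic code [KS14, Var14]. The decoding of characters into strategies follows Håstad [Hås01]. Guruswami, Ren and Tang [GRT26], building on [KS14], obtained rank gaps for moment matrices of the kind in Lemma 11; we include a short direct proof of the version we need. Letting nondeterminism accept all malformed words is a standard device, used for example in [AK95, GS07]. Covering the language of a grammar by product sets is also standard; see [Fil11].

Sections 2 and 3 contain notation and the learning model. Section 4 develops two tools. Section 5 proves (a), and Section 6 proves (b) and (c).

## 2 Notation and Preliminaries

We write $[t]=\{1,\dots,t\}$. Logarithms are binary. Words are over $\{0,1\}$ and are ordered by length and then lexicographically. This order identifies them with the natural numbers. Labels are elements of $\mathbb F_2$, with 1 meaning membership.

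A *grammar* is a context-free grammar, and its *size* is the total number of symbols in its productions. The size of a regular expression is its number of symbols. An expression of size $s$ has an equivalent grammar of size $O(s)$, and a nondeterministic automaton with $s$ states has one of size $O(s^2)$. A grammar of size $S$ can be put in Chomsky normal form with $O(S)$ nonterminals, preserving all nonempty words.

Let $W$ be a finite vector space over $\mathbb F_2$, with dual space $W^*$. For $F:W\to[-1,1]$ and $\lambda\in W^*$, put $\widehat F(\lambda)=\mathbb E_w[F(w)(-1)^{\lambda(w)}]$. Then $F(w)=\sum_\lambda\widehat F(\lambda)(-1)^{\lambda(w)}$ and $\sum_\lambda\widehat F(\lambda)^2\le1$. By Cauchy–Schwarz, any two such functions satisfy $\sum_\lambda|\widehat F(\lambda)\widehat{F'}(\lambda)|\le1$.

Throughout, $\varphi$ is a 3-CNF formula with $n$ variables, three distinct variables in each clause, and no repeated clauses. We use two assumptions.

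- **(H)** For some $\varepsilon>0$, no deterministic algorithm decides 3-SAT in time $O(2^{n^\varepsilon})$. This follows from ETH [IP01].
- **Randomized ETH.** For some $\varepsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{\varepsilon_0n})$.

In the *clause–variable game* of a 3-CNF formula, a verifier chooses a uniformly random clause $u$ and a uniformly random variable $v$ of $u$. One prover sees only $u$ and answers with one of its seven satisfying assignments. Another sees only $v$ and answers with a bit. They win if they agree on $v$. In the $j$-fold repetition, the verifier chooses $j$ independent pairs, each prover sees all its questions at once, and the provers must win in every coordinate.

The following consequence of the PCP theorem and parallel repetition is used only in Section 5.

**Theorem 1** ([ALMSS98, Raz98]; see [Hås01]) *There are a constant $\gamma>0$ and a polynomial-time map from $\varphi$ to a 3-CNF formula $\psi$, with three distinct variables per clause, having the following properties. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, for every $j\geq 1$, the provers win the $j$-fold repeated game of $\psi$ with probability at most $2^{-\gamma j}$.*

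## 3 Definitions for Learning from a Teacher

The *table* of $L\subseteq\{0,1\}^m$ is its characteristic vector, of length $2^m$.

**Definition 2** (a) An *efficient teacher* is a deterministic polynomial-time algorithm. It receives the table of the target and the sequence of queries asked so far, and returns an answer to the last query. Queries and answers are arbitrary strings.

(b) A *one-shot learner for regular expressions* receives $m$ and $s$, asks queries adaptively, and outputs one grammar. The grammar must generate the target $L\subseteq\{0,1\}^m$ whenever $L$ has a regular expression without stars of size at most $s$.

The teacher knows the language but is not handed a short expression for it. Otherwise it could simply send that expression. Our first observation is that the definition includes all the types of feedback in [JK07].

**Proposition 3** *A single efficient teacher can provide all of the following.*

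*(a) A text for $L$, and answers to membership queries.*

*(b) Answers, with least counterexamples, to subset, superset and equivalence queries about regular expressions or nondeterministic automata. The same holds for grammars, if a query refers to their words of length $m$.*

*(c) Nearest and bounded nearest positive examples for a word $x$, under any fixed function $\Delta(x,y)$ computable, for $y\in\{0,1\}^m$, in time polynomial in $|x|+2^m$.*

PROOF. Part (a) is read from the table. For (c), minimize $\Delta(x,y)$ over all $y\in L$, or over those with $y\le x$ in the bounded case.

For (b), a word of $L$ missing from the queried language is found by testing every word of $L$. To find the least queried word outside $L$, build a DFA for the complement of $L$ from the table, and search its product with the queried automaton. Expressions are first converted to automata. For a grammar, parse all words of length $m$. ∎

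An efficient teacher can compute and send the minimal DFA of the target. If P = NP, it can also send a smallest expression without stars. Thus a lower bound in this model needs a complexity assumption.

## 4 Grammars and Discrepancy

A *$g$-block distribution* $\mu$ is a distribution on tuples $(w_1,\dots,w_g;b)$. Each $w_j$ is a word of a fixed positive length, and the label $b$ is uniformly distributed. Its *discrepancy* is

$$\operatorname{disc}(\mu)=\max_{R_1,\dots,R_g}\Big|\mathbb E\Big[(-1)^b\prod_{j=1}^g\mathbf 1[w_j\in R_j]\Big]\Big|,$$

where the $R_j$ are arbitrary sets of words.

### 4.1 From Discrepancy to Grammar Size

A grammar can compare two blocks symbol by symbol, so small discrepancy alone does not make grammars large. We deal with this by interleaving independent copies.

Let $g\ge2$ and $K=\binom g2+1$. Draw $K$ independent tuples $(w_1^c,\dots,w_g^c;b^c)$ from $\mu$, called *tracks*. Let $\mu^*$ be the distribution of the word

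$$w_1^1\cdots w_1^K\;\;w_2^1\cdots w_2^K\;\cdots\;w_g^1\cdots w_g^K$$

with label $\sum_c b^c$. Write $m$ for the length of this word.

Call $R\subseteq\{0,1\}^m$ a *box* if there is a track $c$ with the following property. For every choice of the blocks outside track $c$, the choices of its $g$ blocks that give a word of $R$ form a product of $g$ sets. Conditioning on the other tracks shows that every box satisfies

$$\big|\mathbb E_{(w,b)\sim\mu^*}\big[(-1)^b\,\mathbf 1[w\in R]\big]\big|\le\operatorname{disc}(\mu).\tag{1}$$

**Lemma 4** *Fix $g$, and let $S\ge2$. The words of length $m$ generated by a grammar of size at most $S$ form a union of $(Sm)^{O(1)}$ boxes.*

PROOF. Use Chomsky normal form, and number the $gK$ blocks from left to right. Consider a parse tree of a word of length $m$. Each nonterminal node spans an interval of positions. Its *type* is the pair $(i,i')$ of the first and last blocks that this interval meets. The type is *wide* if $i<i'$.

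All nodes of a wide type $(i,i')$ span the last position of block $i$, so they lie on one branch. They are consecutive on that branch. Call the highest of them a *head*. The root is a head, and there are at most $(gK)^2$ heads. The *successors* of a head are the heads whose intervals are maximal among those properly contained in its interval.

Let $\nu$ be a head of type $(i,i')$. We claim that every position spanned by $\nu$ but by none of its successors lies in block $i$ or block $i'$. Indeed, take a position in a block strictly between them. Descend from $\nu$ towards that position until the type first changes. The node reached shares an endpoint with its parent, so it meets block $i$ or block $i'$ as well as the intermediate block. It is therefore a head and a successor of $\nu$. This proves the claim.

The *signature* of the tree records the nonterminal and interval of each head. It determines the types and the successor relation. There are $(Sm)^{O(1)}$ signatures.

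For each signature that occurs, let $R$ consist of the words $w$ satisfying the following condition at every head. The nonterminal of the head derives the part of $w$ in its interval, with the interval of each successor replaced by that successor's nonterminal. Composing these derivations shows that every word of $R$ is generated. Conversely, each generated word of length $m$ belongs to the set defined by the signature of its own tree.

It remains to show that $R$ is a box. By the claim, the condition at a head involves only the two blocks in its type. Call track $c$ *linked at* $(j,j')$, where $j<j'$, if some head's type consists of the $j$-th and $j'$-th blocks of track $c$.

Two tracks $c<c'$ cannot both be linked at $(j,j')$. The four blocks occur in the order $w_j^c,w_j^{c'},w_{j'}^c,w_{j'}^{c'}$, so the two intervals would overlap without being nested. As $K>\binom g2$, some track is not linked at any pair. Each condition defining $R$ involves at most one block of that track. Hence $R$ is a box. ∎

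**Corollary 5** *For each $g\geq 2$ there is an integer $C_g\ge1$ with the following property. If $S\ge2$ and $\operatorname{disc}(\mu)\le(Sm)^{-C_g}$, then every grammar of size at most $S$ misclassifies an example from $\mu^*$ with probability at least $(Sm)^{-C_g}$.*

PROOF. Let $T\ge1$ be the bound in Lemma 4, and choose $C_g$ so that $8T\le(Sm)^{C_g}$. Positive examples have total probability $1/2$. If those generated by the grammar have probability below $1/4$, its error exceeds $1/4$.

Otherwise, one of its boxes contains positive examples of probability at least $1/(4T)$. By (1), that box contains negative examples of probability at least $1/(8T)$. The grammar generates all of them. ∎

### 4.2 A Masked Product

The next lemma will bound the discrepancy in both constructions.

**Lemma 6** *Let $P,W$ be finite vector spaces over $\mathbb F_2$, and let $\beta:P\times P\to W$ be bilinear. Let $p,q\in P$ and $G\in W$ be independent and uniform. Let $(e,\xi)\in W\times[-1,1]$ be a random pair independent of them, and put $G'=G+\beta(p,q)+e$. For all functions $F_1,\dots,F_4$ with values in $[-1,1]$,*

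$$\big|\mathbb E[\xi F_1(p)F_2(q)F_3(G)F_4(G')]\big|\le\sum_{\lambda\in W^*}\big|\widehat F_3(\lambda)\widehat F_4(\lambda)\big|\;2^{-\operatorname{rank}(\lambda\circ\beta)/2}\;\big|\mathbb E[\xi(-1)^{\lambda(e)}]\big|.$$

PROOF. Expand $F_4$ and average over $G$. The expectation on the left becomes

$$\sum_\lambda\widehat F_3(\lambda)\widehat F_4(\lambda)\cdot\mathbb E\big[F_1(p)F_2(q)(-1)^{\lambda(\beta(p,q))}\big]\cdot\mathbb E\big[\xi(-1)^{\lambda(e)}\big].$$

By Cauchy–Schwarz in $p$, the square of the middle factor is at most

$$\mathbb E_{q,q'}\big|\mathbb E_p(-1)^{\lambda(\beta(p,q+q'))}\big|.$$

The inner expectation is 1 if $q+q'$ lies in the right kernel of $\lambda\circ\beta$, and 0 otherwise. So this expression equals $2^{-\operatorname{rank}(\lambda\circ\beta)}$. ∎

## 5 Regular Expressions with an Efficient Teacher

We construct a language from $\varphi$ and an integer $t\ge2$. Its table can be computed without knowing a satisfying assignment. Such an assignment is needed only to describe the language briefly.

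### 5.1 The Target Language

Let $\psi$ and $\gamma$ be as in Theorem 1. Name the clauses and variables of $\psi$ by words of length $\ell=O(\log n)$. Number the satisfying assignments of each clause by $[7]$. For a variable $v$ of a clause $u$, let $\pi_{u,v}:[7]\to\{0,1\}$ give the value of $v$ in each of these assignments.

Put $r=\lceil\log(2t)/\gamma\rceil$, $X=[7]^r$ and $Y=\{0,1\}^r$. Both sets have size $t^{O(1)}$.

Let $P$ be the space of tuples $(p_i)_{i\in[t]}$ of functions $p_i:X\to\mathbb F_2$. Let $W$ be the space of arrays $(G_{ij})_{i,j\in[t]}$, where $G_{ii}:X\to\mathbb F_2$, and $G_{ij}:X\times X\to\mathbb F_2$ for $i\ne j$. Define

$$\beta(p,q)_{ii}(x)=p_i(x)q_i(x),\qquad\beta(p,q)_{ij}(x,x')=p_i(x)q_j(x')\quad(i\ne j).$$

A 6-block distribution $\mu$ is generated as follows.

1. Choose independent question pairs $(u_{il},v_{il})$ of the clause–variable game, for $i\in[t]$ and $l\in[r]$. Write $u_i=u_{i1}\cdots u_{ir}$ and $v_i=v_{i1}\cdots v_{ir}$. Let $\pi_i:X\to Y$ apply $\pi_{u_{il},v_{il}}$ in coordinate $l$.
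2. Independently and uniformly choose $p,q\in P$, $G\in W$, functions $h_i:Y\to\mathbb F_2$ and bits $b_i$, for $i\in[t]$.
3. Define $e\in W$ by $e_{ii}=h_i\circ\pi_i+b_i$, and $e_{ij}=0$ for $i\ne j$. Put $G'=G+\beta(p,q)+e$.

The label is $b=\sum_i b_i$. Each block concatenates the following *items* in a fixed order, with functions written as tables of bits.

| Block | Items |
|---|---|
| 1 | $u_i\,p_i$, for $i\in[t]$ |
| 2 | $u_i\,q_i$, for $i\in[t]$ |
| 3 | $u_i\,u_j\,G_{ij}$, for $i,j\in[t]$ |
| 4 | $u_i\,u_j\,G'_{ij}$, for $i,j\in[t]$ |
| 5 | $v_i\,h_i$, for $i\in[t]$ |
| 6 | $\pi_{u_{il},v_{il}}$, for $i\in[t]$, $l\in[r]$ |

The distribution $\mu^*$ has 16 tracks and word length $m\le t^{O(1)}\log n$. Every field occupies fixed positions. Call a word of length $m$ *valid* if it occurs in the support of $\mu^*$. This holds exactly when each track satisfies the following conditions.

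- **(V1)** All fields intended for the same $u_{il}$ agree.
- **(V2)** Each $u_{il}$ names a clause, $v_{il}$ names one of its variables, and the corresponding field of block 6 is $\pi_{u_{il},v_{il}}$.
- **(V3)** $G_{ij}(x,x')+G'_{ij}(x,x')=p_i(x)q_j(x')$ for all $i\ne j$ and all $x,x'$.
- **(V4)** For each $i$, the bit $G_{ii}(x)+G'_{ii}(x)+p_i(x)q_i(x)+h_i(\pi_i(x))$ is the same at any two points $x$. Here $\pi_i$ is read from block 6.

The common bit in (V4) is $b_i$. Thus a valid word determines its label. Define

$$L_{\varphi,t}=\{w\in\{0,1\}^m\mid w\text{ is invalid, or }w\text{ is valid with label }1\}.$$

Its table can be computed in time $2^m(nt)^{O(1)}$.

### 5.2 Satisfiable Formulas

We first show how a satisfying assignment yields a short expression.

**Lemma 7** *If $\varphi$ is satisfiable, then $L_{\varphi,t}$ has a regular expression without stars of size $(nt)^{O(1)}$.*

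PROOF. We begin with the invalid words. Conditions (V1)–(V4) consist of $t^{O(1)}$ individual tests. They have decision trees of depths at most $2\ell$, $2\ell+7$, $4$ and $2r+10$, respectively. For (V4), the tree first reads the $2r$ bits specifying the two projected points, and then ten table entries.

Each rejecting leaf describes a subcube of $\{0,1\}^m$. A subcube has an expression of size $O(m)$, obtained by concatenating factors $0$, $1$ and $(0\cup1)$. Since $2^\ell=n^{O(1)}$ and $2^r=t^{O(1)}$, the invalid words have an expression of size $(nt)^{O(1)}$.

Now fix a satisfying assignment of $\psi$. It gives every clause an answer in $[7]$ and every variable an answer in $\{0,1\}$. Give unused names arbitrary answers. The *value* of an item in blocks 1–5 is the entry of its table selected by the answers to its names. For diagonal items in blocks 3 and 4, use the first $r$ names. Let $z_j$ be the sum of the item values in block $j$.

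In a valid track, let $x_i\in X$ be the answer to $u_i$. The answer to $v_i$ is then $\pi_i(x_i)$. Therefore

$$z_3+z_4=\sum_{i,j}p_i(x_i)q_j(x_j)+\sum_i h_i(\pi_i(x_i))+\sum_i b_i=z_1z_2+z_5+b.\tag{2}$$

The names having a given answer can be listed in an expression of size $O(\ell2^\ell)$. The items of a given format and value form a union over at most $|X|^2$ tuples of answers. Each term concatenates at most $2r$ lists of names with a subcube that fixes one table entry. Hence these items have an expression of size $(nt)^{O(1)}$.

To describe a sequence of $T$ items with a prescribed sum, split it in half and take the union over the two possible sums of the first half. This recursion uses $O(T^2)$ item expressions. As $T\le t^2$, each block with prescribed $z_j$ has an expression of size $(nt)^{O(1)}$.

Finally, take the union over the at most $2^{80}$ choices of $z_1,\dots,z_5$ in the 16 tracks for which

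$$\sum_{\text{tracks}}(z_1z_2+z_3+z_4+z_5)=1.$$

For each choice, concatenate the block expressions, leaving the sixth blocks unrestricted. The result denotes only words of length $m$. By (2), the valid words among them are exactly those with label 1. Its union with the expression for the invalid words denotes $L_{\varphi,t}$. ∎

### 5.3 Unsatisfiable Formulas

Next we show that a product set correlated with the label would give the provers a good strategy.

**Lemma 8** *If $\varphi$ is unsatisfiable, then $\operatorname{disc}(\mu)\le2^{1-t/2}$.*

PROOF. Fix sets $R_1,\dots,R_6$, and condition on the question tuples $u=(u_i)$ and $v=(v_i)$. The first five indicators become functions

$$F_{1,u}(p),\quad F_{2,u}(q),\quad F_{3,u}(G),\quad F_{4,u}(G'),\quad H_v(h).$$

The first four functions do not depend on $v$, and the fifth does not depend on $u$. The sixth indicator is now a constant in $\{0,1\}$ and can be dropped when bounding the absolute value. Apply Lemma 6 with $\xi=(-1)^bH_v(h)$.

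For $\lambda\in W^*$, let $\alpha_i\subseteq X$ be the set of points $x$ such that $G_{ii}(x)$ has coefficient 1 in $\lambda(G)$. Restrict $p$ and $q$ to tuples that vanish outside component $i$. On these tuples, $\lambda\circ\beta$ equals $\sum_{x\in\alpha_i}p_i(x)q_i(x)$. Hence

$$\operatorname{rank}(\lambda\circ\beta)\ge\max_i|\alpha_i|.\tag{3}$$

Index the characters of $h$ by tuples $B=(B_1,\dots,B_t)$ of subsets of $Y$. Let $B_i(\lambda)$ consist of the points with an odd number of $\pi_i$-preimages in $\alpha_i$. Then

$$\lambda(e)=\sum_i\sum_{y\in B_i(\lambda)}h_i(y)+\sum_i|\alpha_i|\,b_i.$$

It follows that $\mathbb E[\xi(-1)^{\lambda(e)}]$ equals $\widehat H_v(B(\lambda))$ if every $|\alpha_i|$ is odd, and equals 0 otherwise.

By (3), the characters with some $|\alpha_i|>t$ contribute at most $2^{-t/2}$ to the bound of Lemma 6. Call $\lambda$ *short* if every $|\alpha_i|$ is odd and at most $t$. By Cauchy–Schwarz, the contribution of the short characters, averaged over $u,v$, is at most $\sqrt\eta$, where

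$$\eta=\mathbb E_{u,v}\sum_{\lambda\text{ short}}\widehat F_{3,u}(\lambda)^2\,\widehat H_v(B(\lambda))^2.$$

Consider the following strategies for the $rt$-fold repeated game. The first prover chooses $\lambda$ with probability $\widehat F_{3,u}(\lambda)^2$ and answers with independent uniform elements of $\alpha_1,\dots,\alpha_t$. The second chooses $B$ with probability $\widehat H_v(B)^2$ and answers with the least element of each $B_i$. With the remaining probability, or if a chosen set is empty, a prover answers arbitrarily.

With probability at least $\eta$, they choose a short $\lambda$ and $B=B(\lambda)$. In that case each $B_i$ is nonempty, because $|B_i|\equiv|\alpha_i|\pmod2$. Its least element has a preimage in $\alpha_i$. So the provers then win with probability at least $t^{-t}$. Theorem 1 gives

$$\eta\,t^{-t}\le2^{-\gamma rt}\le(2t)^{-t}.$$

Thus $\sqrt\eta\le2^{-t/2}$, and the lemma follows. ∎

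### 5.4 The Lower Bound for Learners

The preceding lemmas give the following reduction, which needs no unproved assumption.

**Theorem 9** *There is an integer $C\ge1$ such that, for all $\varphi$ and $t\ge2$, the following hold.*

*(a) The word length of $L_{\varphi,t}$ is $m\le t^C\log n$, and its table is computable in time $2^m(nt)^{O(1)}$.*

*(b) If $\varphi$ is satisfiable, $L_{\varphi,t}$ has a regular expression without stars of size at most $(nt)^C$.*

*(c) If $\varphi$ is unsatisfiable, every grammar agreeing with $L_{\varphi,t}$ on $\{0,1\}^m$ has size at least $2^{t/C}/(2m)$.*

PROOF. Parts (a) and (b) were shown above. A grammar as in (c), of size $S$, makes no error on $\mu^*$. Corollary 5 and Lemma 8 therefore give $(Sm)^{C_6}>2^{t/2-1}$. This implies (c) for every $C\ge2C_6$. ∎

We can now prove the main result. The exponent $\delta$ is the same for all teachers and learners.

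**Theorem 10** *Assume (H). There is a $\delta>0$ such that no one-shot learner for regular expressions, working with any efficient teacher, both runs in time $2^{O(m+s^\delta)}$ and always outputs a grammar of size $O(2^{s^\delta})$. In particular, no such learner runs in time $O(2^{s^\delta})$.*

*If (H) also holds for bounded-error randomized algorithms, the conclusion extends to randomized learners that succeed with probability at least $2/3$.*

PROOF. Take a rational $\varepsilon\le1$ satisfying (H). Put $\theta=\varepsilon/(2C)$ and $\delta=\theta/(4C)$. Suppose that a learner and a teacher as described exist.

Given $\varphi$ with $n$ large, set $t=\lceil n^\theta\rceil$ and $s=n^{2C}\ge(nt)^C$. Then

$$m=O(n^{\varepsilon/2}\log n),\qquad s^\delta=n^{\theta/2}.$$

Compute the table of $L_{\varphi,t}$. Simulate the teacher and the learner on $m,s$, stopping if the learner exceeds its time bound. Accept if the learner outputs a grammar within its size bound that agrees with the table. Agreement is checked by parsing all $2^m$ words.

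The total length of the queries is bounded by the learner's running time. So the whole procedure takes time $2^{O(n^{\varepsilon/2}\log n)}=O(2^{n^\varepsilon})$.

If $\varphi$ is satisfiable, the procedure accepts by Theorem 9(b). Otherwise, every agreeing grammar has size $2^{\Omega(n^\theta)}$ by Theorem 9(c). This exceeds the bound $O(2^{n^{\theta/2}})$ for large $n$, so the procedure rejects. This contradicts (H).

For a randomized learner, the same procedure accepts satisfiable formulas with probability at least $2/3$ and rejects unsatisfiable ones. ∎

By Proposition 3, the theorem applies to a learner that has a text, membership and subset queries, least counterexamples, and both kinds of nearest positive examples at once. It continues to apply when superset and equivalence queries are added, and when numerical closeness is replaced by any efficiently computable measure.

## 6 Finite Automata from Samples

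DFAs can be learned from an efficient teacher [Ang87], so for them we consider labelled samples. We no longer have to compute a whole table and can afford longer words. This removes the need for Theorem 1 and gives tight exponents.

### 6.1 A Rank Bound

Let $A_j$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ given by polynomials of degree at most $j$. For a clause $u$ of $\varphi$, let $f_u\in A_3$ be the indicator that $u$ is violated. Let $J_0=\{0\}$. For $d\ge1$, let $J_d\subseteq A_{6d}$ be spanned by the products $f_uf$, where $u$ is a clause and $f\in A_{6d-3}$.

A *$d$-design* is a linear map $\lambda:A_{6d}\to\mathbb F_2$ that vanishes on $J_d$ and satisfies $\lambda(1)=1$. Its *rank* is the rank of the bilinear form $(p,q)\mapsto\lambda(pq)$ on $A_{3d}$. Evaluation at a satisfying assignment is a design of rank 1. Without a satisfying assignment, the rank grows exponentially with $d$; compare [GRT26].

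**Lemma 11** *If $\varphi$ is unsatisfiable, every $d$-design has rank at least $3^d$.*

PROOF. We use induction on $d$. The case $d=0$ follows from $\lambda(1)=1$.

Let $d\ge1$. The assignment $\tau=(\lambda(x_1),\dots,\lambda(x_n))$ violates some clause $u$. For each of the eight assignments $\sigma$ to the variables of $u$, let $I_\sigma\in A_3$ be its indicator. These indicators sum to 1, so $\lambda(I_\sigma)=1$ for an odd number of $\sigma$.

Suppose there is exactly one such $\sigma$. Each variable $x_i$ of $u$ is the sum of the indicators that set it to 1, so $\lambda(x_i)=\sigma_i$. Hence $\sigma$ agrees with $\tau$, and $I_\sigma=f_u$. This contradicts $\lambda(f_u)=0$. There are therefore at least three such assignments.

For each of them, $\lambda_\sigma(f)=\lambda(I_\sigma f)$ defines a $(d-1)$-design. The subspaces $I_\sigma A_{3d-3}$ of $A_{3d}$ are pairwise orthogonal for the form of $\lambda$, since distinct indicators have product zero. Moreover,

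$$\lambda\big((I_\sigma p)(I_\sigma q)\big)=\lambda_\sigma(pq).$$

Thus the rank of $\lambda$ is at least the sum of the ranks of three $(d-1)$-designs. By induction, this sum is at least $3^d$. ∎

### 6.2 The Distribution of Examples

Let $d$ be least with $3^d\ge n^2$. Independently and uniformly choose $p,q\in A_{3d}$, $G\in A_{6d}$, $z\in J_d$ and $b\in\mathbb F_2$. Put

$$G'=G+pq+z+b.$$

In this section, $\mu$ denotes the 4-block distribution $(p,q,G,G';b)$.

A polynomial is encoded by listing its multilinear monomials in a fixed order. Each variable is written as $00$ followed by a name of length $\ell=\lceil\log n\rceil$. The tag $01$ ends a monomial, and the empty monomial represents 1. Copies of $11$ pad the block to a fixed length, and $10$ ends it.

The distribution $\mu^*$ has seven tracks and word length $m=n^{O(\log n)}$. It can be sampled in time $n^{O(\log n)}$, taking $z$ to be a random linear combination of the generators of $J_d$.

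**Lemma 12** *If $\varphi$ is satisfiable, a DFA with $O(n/\log n)$ states classifies every example from $\mu^*$ correctly. If $\varphi$ is unsatisfiable, then $\operatorname{disc}(\mu)\le2^{-n^2/2}$.*

PROOF. Let $\tau$ satisfy $\varphi$. Every $z\in J_d$ vanishes at $\tau$, so in each track

$$b=p(\tau)q(\tau)+G(\tau)+G'(\tau).$$

The DFA evaluates the 28 blocks at $\tau$. A constant number of control states suffices to read tags and to store the current product, the current sum, and the values of the completed blocks.

To read a name, view $\tau$ as a function $\{0,1\}^\ell\to\{0,1\}$, extended arbitrarily to unused names. After $i$ bits, store the subfunction of the remaining bits. There are at most $\min(2^i,2^{2^{\ell-i}})$ possibilities.

Put $j=\lfloor\log\ell\rfloor-1$. The levels with $i<\ell-j$ have at most $2^{\ell-j}=O(2^\ell/\ell)$ subfunctions in total. Each of the other $j+1$ levels has at most $2^{\ell/2}$. Multiplying by the number of control states gives $O(n/\log n)$ states.

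For unsatisfiable $\varphi$, apply Lemma 6 with $\beta(p,q)=pq$, $e=z+b$ and $\xi=(-1)^b$. The expectation $\mathbb E[\xi(-1)^{\lambda(e)}]$ is 1 if $\lambda$ is a $d$-design, and 0 otherwise. Lemma 11 now gives $\operatorname{disc}(\mu)\le2^{-3^d/2}\le2^{-n^2/2}$. ∎

### 6.3 Tight Bounds

For a labelled sample, let $N$ be its total length, including labels. Let $k$ be the least number of states of a DFA consistent with it. The next theorem shows that, up to a constant in the exponent, one cannot improve on searching exhaustively while time permits and memorizing the sample otherwise.

**Theorem 13** *(a) For every integer $a\ge1$, a consistent DFA with at most $\max(k,\,k^{3k/a}+2)$ states can be found in time $O(N^{a+2})$.*

*(b) Assume randomized ETH. There is a $c>0$ such that, for every integer $a\ge1$, no randomized algorithm running in time $O(N^a)$ finds a consistent grammar of size $O(k^{ck/a})$ with probability at least $2/3$ on every sample. In particular, no polynomial-time algorithm guarantees size $k^{o(k)}$.*

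PROOF. (a) With a fixed initial state, there are $2^jj^{2j}\le2j^{3j}$ DFAs on $j$ states. Try them for $j=1,2,\dots$ while $j^{3j}\le N^a$, and output the first consistent one. If none is found, then $N<k^{3k/a}$. In that case output the prefix tree of the sample with a rejecting sink, which has at most $N+2$ states.

(b) Suppose such an algorithm exists. Let $\theta>0$ be a rational constant to be chosen, and put $S=\lceil2^{\theta n}\rceil$. Given $\varphi$, draw $S^2(Sm)^{C_4}$ independent examples from $\mu^*$. Run the algorithm within its time bound. Accept if it outputs a consistent grammar of size at most $S$.

Since $m=S^{o(1)}$, the procedure takes time $O(2^{D\theta an})$ for an absolute constant $D$, including the consistency check. We may assume that $D$ and $\varepsilon_0$ are rational. Set $\theta=\varepsilon_0/(Da)$.

Suppose $\varphi$ is unsatisfiable. For large $n$, we have $2^{-n^2/2}\le(Sm)^{-C_4}$. By Lemma 12 and Corollary 5, a fixed grammar of size at most $S$ is consistent with the sample with probability at most $\exp(-S^2)$. Up to renaming, there are $2^{O(S\log S)}$ such grammars. So the procedure accepts with probability $o(1)$.

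Suppose $\varphi$ is satisfiable. Lemma 12 gives $k\log k\le D'n$ for an absolute constant $D'$. Choose $c=\varepsilon_0/(2DD')$, which is independent of $a$. The promised size is then $O(2^{\theta n/2})$, and this is at most $S$ for large $n$. So the procedure accepts with probability at least $2/3$.

We have decided 3-SAT in time $O(2^{\varepsilon_0n})$, a contradiction. ∎

For DFA conjectures, the same distribution also rules out approximate learning. A PAC learner receives a bound $k$ and independent examples of length $m$, drawn from an unknown distribution and labelled by a DFA with at most $k$ states. We ask for error at most $1/4$ with probability at least $2/3$.

**Theorem 14** *DFAs are PAC learnable by DFAs in time $k^{O(k)}\operatorname{poly}(m)$. Under randomized ETH, there is a $c>0$ such that this is impossible in time $k^{ck}\operatorname{poly}(m)$, even when the conjectured DFA may have any number of states.*

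PROOF. For the upper bound, draw $O(k\log(2k))$ examples and search exhaustively for a consistent DFA with at most $k$ states. A union bound over these DFAs gives the required error.

For the lower bound, run a supposed learner on $\mu^*$ within its time bound, with $k=O(n/\log n)$ as in Lemma 12. Its running time, and hence the number $T$ of states it outputs, is at most $2^{cD'n+o(n)}$ for an absolute constant $D'$. If $\varphi$ is satisfiable, its error is at most $1/4$ with probability at least $2/3$.

Suppose $\varphi$ is unsatisfiable. Partition the accepted words of length $m$ according to the DFA's states at the 27 boundaries between blocks. This gives at most $T^{27}$ disjoint product sets, each of which is a box. By (1), the error of the DFA is

$$\frac12+\mathbb E_{\mu^*}\big[(-1)^b\,\mathbf 1[w\text{ is accepted}]\big]\ \ge\ \frac12-T^{27}2^{-n^2/2}\ =\ \frac12-o(1).$$

Run the learner a constant number of times and estimate each conjecture's error on fresh examples. This distinguishes the two cases with bounded error. For sufficiently small $c$, it contradicts randomized ETH. ∎

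## 7 Conclusion

Jain and Kinber showed that the choice of feedback can decide whether a class is learnable at all. Under assumption (H), no efficiently computable choice brings the cost of learning regular expressions by grammars down to $O(2^{s^\delta})$. The obstacle remains when the learner has seen the whole language, because finding a short description is itself hard. For DFAs learned from samples, randomized ETH implies that exhaustive search has the optimal order in the exponent.

Three questions remain open. First, the exponent $\delta$ in Theorem 10 depends on the constants in Theorem 1, and we do not know whether ETH gives a bound of $2^{\Omega(s)}$. Second, our proofs concern grammars and automata as conjectures and say nothing about arbitrary programs. Third, our teachers work from the membership table. It would be interesting to treat teachers that know a short expression but whose answers must depend only on its language.

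## References

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[ARSV25] I. Attias, L. Reyzin, N. Srebro, and G. Vardi. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.

[BHJT08] L. Becerra-Bonache, C. de la Higuera, J.-C. Janodet, and F. Tantini. Learning balls of strings from edit corrections. *Journal of Machine Learning Research*, 9:1841–1870, 2008.

[CHHK14] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer. Nearly tight approximability results for minimum biclique cover and partition. In *Proceedings of ESA*, 2014.

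[CLN14] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of FOCS*, 2014. arXiv:1408.0828.

[Fil11] Y. Filmus. Lower bounds for context-free grammars. *Information Processing Letters*, 111:895–898, 2011.

[GH07] H. Gruber and M. Holzer. Inapproximability of nondeterministic state and transition complexity assuming P ≠ NP. In *Proceedings of DLT*, 2007.

[GRT26] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[GS07] G. Gramlich and G. Schnitger. Minimizing nfa's and regular expressions. *Journal of Computer and System Sciences*, 73:908–923, 2007.

[Hås01] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.

[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

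[JK07] S. Jain and E. Kinber. One-shot learners using negative counterexamples and nearest positive examples. Technical Report TRA3/07, School of Computing, National University of Singapore, 2007.

[Kin08] E. Kinber. On learning regular expressions and patterns via membership and correction queries. In *Proceedings of ICGI*, 2008.

[KS14] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *Proceedings of FOCS*, 2014.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

[MSZ26] S. M. Mousawi, P. San Pietro, and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

[PW93] L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40:95–142, 1993.

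[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[TK07] C. Tîrnăucă and T. Knuutila. Polynomial time algorithms for learning $k$-reversible languages and pattern languages with correction queries. In *Proceedings of ALT*, 2007.

[Var14] G. Varma. Reducing uniformity in Khot–Saket hypergraph coloring hardness reductions. arXiv:1408.0262, 2014.
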